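# A SHORT CONVERGENCE PROOF FOR THE PROXIMAL BLOCK COORDINATE METHOD FOR SPARSE LEAST SQUARES PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorems of Wang, Wei, Yu, and Xu for proximal block coordinate minimization, with exactly solved subproblems, of $l_1$- and $l_{1-2}$-regularized least squares objectives. As in the original proof, the objective is assumed nonnegative, which is automatic when the $l_2$ weight is at most one. The argument compares the solution of each subproblem with one explicit trial step and uses no optimality conditions for that solution. It yields the published iteration bound and rate of linear decrease, and improves the bound by the factor $(\tilde L+\delta)/\delta$, where $\tilde L$ is the block Lipschitz constant and $\delta$ is the proximal parameter. The bound limits the number of iterates that are not $\tilde\tau$-precise, and hence the index of the first precise one. An example shows that the literal claim that every iterate beyond the bound is precise can fail if the method is not stopped there.

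**Key words.** sparse optimization, LASSO, decomposition method, $l_{1-2}$-minimization, iteration complexity

**AMS subject classifications.** 90C06, 90C25, 90C26

## 1. Introduction.

This paper concerns the convergence of a decomposition method for the problem

$$\min_{x\in\mathbb R^n}\ f_\alpha(x):=\frac12\|Ax-b\|^2+\lambda(\|x\|_1-\alpha\|x\|), \tag{1.1}$$

with $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, $\lambda>0$, $\alpha\ge0$, and $\|\cdot\|$ the Euclidean norm. The choice $\alpha=0$ gives the LASSO [8], and $\alpha>0$ gives $l_{1-2}$-minimization [1, 11]. Put $v(x)=x/\|x\|$ for $x\ne0$, $v(0)=0$, and

$$g(x)=A^T(Ax-b)-\lambda\alpha v(x). \tag{1.2}$$

Following [10], we call $x$ *$\varepsilon$-precise* if, with $g=g(x)$, it satisfies the relaxed Karush–Kuhn–Tucker (KKT) conditions

$$\begin{aligned}|g_j+\lambda\,\mathrm{sign}(x_j)|&\le\varepsilon &&\text{whenever } |x_j|\ge\varepsilon,\\ |g_j|&\le\lambda+\varepsilon &&\text{whenever } |x_j|<\varepsilon.\end{aligned} \tag{1.3}$$

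Wang, Wei, Yu, and Xu [10] introduced the proximal block coordinate (PBC) method for $\alpha=0$ and its difference-of-convex variant (PBCDCA) for $\alpha>0$. Their main result, [10, Theorem 2.3], has three parts: the steps tend to zero, a precise point is obtained within an explicit number $N$ of iterations, and the objective decreases linearly until then. Their proof first establishes a quadratic growth lemma. It then bounds the step length from below, through three estimates based on the KKT system of the subproblem, and converts step length into decrease. The argument is adapted to PBCDCA in [10, Theorem 3.1]. We know of no other proof of these theorems.

Greedy coordinate methods have been analyzed by many authors. Tseng and Yun [9] measured progress by the decrease of a quadratic model. Nutini et al. [6] showed that, for nonsmooth problems, the steepest coordinate may give little progress in a single step. Karimireddy et al. [3] treated steps that do not reach or cross zero as smooth steps, and modified the update so that the remaining steps could be counted. Liu and Mazumder [5] bounded the progress of a greedy block update when the selected block is zero. Finite termination under a KKT tolerance goes back at least to Keerthi and Gilbert [4] for support vector machines. For the difference-of-convex algorithm [7], Gratton and Toint [2] gave a short complexity proof in the differentiable case. These works study other selection rules or other problems.

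Our proof bounds the decrease directly. The subproblem is solved exactly, so its solution is at least as good as a trial step, and we take one whose nonzero entries all have the same magnitude. A single lemma then serves both methods, with no growth lemma, no KKT system for the subproblem, and no lower bound on the step length. Comparison with a feasible step is a standard device, and the treatment of coordinates that keep their sign is in the spirit of [3]. The selection rule, the parameter $\omega$ below, and the final summation come from [10]. What we add is the observation that this rule always supplies a suitable trial step at an imprecise point.

Two points in the statements of [10] need care. First, item (ii) of both theorems says that $x^k$ is precise for every $k\ge N$. We prove this for the run stopped at its first precise iterate. For the unstopped run we prove that at most $N$ iterates in total are imprecise; the literal assertion is false for that run (Example 4.1). Second, the proof of [10, Theorem 3.1] uses $f_\alpha\ge0$. We state this as a hypothesis. It holds for all $\alpha\le1$ and cannot simply be dropped (Example 4.2).

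Section 2 describes PBC and proves its convergence. Section 3 deduces the result for PBCDCA. Section 4 contains the two examples, and section 5 concludes.

## 2. Proximal block coordinate minimization.

In this section $\alpha=0$ and $f=f_0$. Fix a tolerance $\tau>0$, a proximal parameter $\delta>0$, and a block size $q\ge2$. Given $x,g\in\mathbb R^n$, write $\sigma_j=\mathrm{sign}(x_j)$ and define

$$\hat B_1=\{j:x_j\ne0,\ |g_j+\lambda\sigma_j|>\tau\},\qquad \hat B_2=\{j:x_j=0,\ |g_j|>\lambda+\tau\}. \tag{2.1}$$

Give each index the score

$$s_j=\max(|g_j|-\lambda,\ |x_j|).$$

For $i=1,2$, let $B_i$ consist of at most $q/2$ highest-scoring indices of $\hat B_i$, with $B_i\neq\emptyset$ whenever $\hat B_i\ne\emptyset$. Set $B=B_1\cup B_2$. On $\hat B_2$ the score ranks indices by $|g_j|$, so this is the rule [10, (2.5)–(2.7)].

The subproblem is to minimize the strictly convex function

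$$Q(z)=g^Tz+\lambda(\|x+z\|_1-\|x\|_1)+\frac12\|Az\|^2+\frac\delta2\|z\|^2 \tag{2.2}$$

over the vectors $z$ supported in $B$. For $g=g(x)$, expanding the square gives

$$f(x+z)+\frac\delta2\|z\|^2=f(x)+Q(z), \tag{2.3}$$

so this is the subproblem [10, (2.4)], written in terms of the step.

**Algorithm 1.** PBC algorithm.

> **Inputs:** $x^0\in\mathbb R^n$, $\tau$, $\delta$, $q$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. Select $B$ as above, with $x=x^k$ and $g=g(x^k)$.
> 2. Let $d^k$ minimize $Q$ over the vectors supported in $B$.
> 3. Set $x^{k+1}=x^k+d^k$.

If $B=\emptyset$, then $d^k=0$. The relative-step stopping test of [10] only truncates this sequence, so we omit it.

### 2.1. Convergence analysis.

Let $\tilde L$ bound $\|A_B^TA_B\|$ for all blocks used, where $A_B$ consists of the columns indexed by $B$. In [10], $\tilde L$ is the maximum of these norms. Put

$$K=\tilde L+\delta,\qquad h=\tau/K,\qquad \tilde\tau=\max(\tau,h).$$

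We begin with an estimate for one step. The vector $g$ in it is arbitrary, which will allow us to reuse it in section 3.

**LEMMA 2.1.** *Let $B$ be selected from $x,g\in\mathbb R^n$, with $\|A_B^TA_B\|\le\tilde L$. Let $d$ solve the subproblem, and let $S=\{j\in B:x_j(x_j+d_j)>0\}$. If (1.3) fails for $\varepsilon=\tilde\tau$, then*

$$Q(d)\le-\frac{\tau^2}{2K}\max(1,|B_2\cup S|). \tag{2.4}$$

*Proof.* The set

$$J=\{j\in B:\ |g_j|\ge\lambda+\tau\ \text{ or }\ |x_j|\ge h\ \text{ or }\ j\in S\}$$

contains $B_2\cup S$. It is also nonempty. Indeed, an index violating either line of (1.3) lies in $\hat B_1\cup\hat B_2$ and has score at least $\tilde\tau$. Hence some $j\in B$ has $s_j\ge\tilde\tau=\max(\tau,h)$, and this $j$ belongs to $J$.

In (2.2), replace $|x_j+z_j|$ by $\sigma_j(x_j+z_j)$ for each $j\in S$. The resulting function $\bar Q$ is convex and equals $Q$ near $d$, so $d$ also minimizes $\bar Q$ over the vectors supported in $B$. For such vectors,

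$$\bar Q(z)\le\sum_{j\in B}\varphi_j(z_j)+\frac K2\|z\|^2,\qquad \varphi_j(t)=\begin{cases}(g_j+\lambda\sigma_j)t,&j\in S,\\ g_jt+\lambda(|x_j+t|-|x_j|),&j\notin S.\end{cases}$$

For each $j\in J$ we can choose $z_j=\pm h$ with $\varphi_j(z_j)\le-\tau h$:

- If $|g_j|\ge\lambda+\tau$, this follows from $\varphi_j(t)\le g_jt+\lambda|t|$.
- Otherwise $j\in B_1$, and $|x_j|\ge h$ or $j\in S$. Then $\varphi_j$ is linear on $[-h,h]$, and its slope $g_j+\lambda\sigma_j$ exceeds $\tau$ in absolute value.

Setting $z_j=0$ for $j\notin J$, we obtain

$$Q(d)=\bar Q(d)\le\bar Q(z)\le|J|\Big(-\tau h+\frac K2h^2\Big)=-|J|\frac{\tau^2}{2K}.\qquad\square$$

Call an iterate *precise* if it is $\tilde\tau$-precise, and *imprecise* otherwise. With the sets $B_2$ and $S$ of iteration $k$, define $\omega_k\in[q^{-1/2},1]$ by

$$\omega_k^2\,q=\max(1,|B_2\cup S|).$$

This is the quantity in [10, (2.17)], with the value $q^{-1/2}$ used there when the set is empty. Let $\omega\in[q^{-1/2},1]$ be any constant with $\omega\le\omega_k$ at all imprecise iterates. The choice $\omega=q^{-1/2}$ is always allowed. Finally, put

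$$\gamma_0=\frac{\delta\omega^2\tau^2q}{2(\tilde L+\delta)^2},\qquad \gamma_1=\frac{\omega^2\tau^2q}{2(\tilde L+\delta)}\ge\gamma_0. \tag{2.5}$$

In the next theorem, $\gamma=\gamma_0$ gives exactly the constants of [10, Theorem 2.3], and $\gamma=\gamma_1$ gives the improved ones.

**THEOREM 2.2.** *Let $\alpha=0$, let $\{x^k\}$ be generated by Algorithm 1 from any $x^0$, and let $\gamma\in\{\gamma_0,\gamma_1\}$ and $N=f(x^0)/\gamma$.*

(i) *The values $f(x^k)$ are nonincreasing, and $\|x^k-x^{k+1}\|\to0$.*

(ii) *There are at most $N$ indices $k$ for which $x^k$ is imprecise. In particular, all iterates from some index on are precise, and the first precise iterate has index at most $N$. If the run is stopped at that iterate and held constant afterwards, then $x^k$ is precise for every $k\ge N$.*

(iii) *If $x^k$ is imprecise, then for every $x^*\in\mathbb R^n$, and in particular for a minimizer,*

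$$f(x^{k+1})-f(x^*)\le\Big(1-\frac{\gamma}{f(x^0)}\Big)\big(f(x^k)-f(x^*)\big). \tag{2.6}$$

*Proof.* By (2.3), the inequality $Q(d^k)\le Q(0)=0$, and Lemma 2.1,

$$f(x^k)-f(x^{k+1})\ge\frac\delta2\|d^k\|^2+\begin{cases}\gamma&\text{if $x^k$ is imprecise},\\0&\text{otherwise}.\end{cases} \tag{2.7}$$

Since $f\ge0$, the left-hand sides sum to at most $f(x^0)$. Thus $\sum_k\|d^k\|^2<\infty$, and the first case occurs at most $N$ times. This proves (i) and (ii).

If $x^k$ is imprecise, then $f(x^0)\ge\gamma>0$. Also $f(x^k)-f(x^*)\le f(x^0)$, so

$$f(x^k)-f(x^{k+1})\ge\gamma\ge\frac{\gamma}{f(x^0)}\big(f(x^k)-f(x^*)\big),$$

which is (2.6). $\square$

The same proof gives (2.6) with $\omega_k$ in place of $\omega$. One may also read the $\omega$ of [10] as any constant for which the step bound [10, (2.11)], $\|d^k\|\ge\omega\tau q^{1/2}/K$, holds at the imprecise iterates. The constants of [10] are covered in that reading too, since the term $\frac\delta2\|d^k\|^2$ in (2.7) is then itself at least $\gamma_0$.

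The improvement from $\gamma_0$ to $\gamma_1$ comes from not passing through the step length. That route retains only the decrease due to the proximal term, so its bound blows up as $\delta\to0$. The bound $f(x^0)/\gamma_1$ does not.

## 3. PBCDCA minimization.

Now let $\alpha\ge0$. PBCDCA [10, Algorithm 3] is Algorithm 1 with the vector $g(x)$ of (1.2). Indeed, the selection rule becomes [10, (3.3)–(3.5)], and (2.2) differs by a constant from the objective of [10, (3.2)] under the substitution $y=x_B+z_B$. The convention $v(0)=0$ covers the branch $x^k=0$. Precise points are now the $\tilde\tau$-precise KKT points of [10, (3.8)].

**THEOREM 3.1.** *Suppose that $f_\alpha\ge0$ on $\mathbb R^n$, as is the case for $0\le\alpha\le1$. Then all conclusions of Theorem 2.2 hold for PBCDCA, with $f_\alpha$ in place of $f$.*

*Proof.* Since $\|v(x)\|\le1$, we have $\|x+z\|\ge v(x)^T(x+z)=\|x\|+v(x)^Tz$. Therefore

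$$f_\alpha(x+z)+\frac\delta2\|z\|^2\le f_\alpha(x)+Q(z).$$

The proof of Theorem 2.2 used only this direction of (2.3), Lemma 2.1, and nonnegativity of the objective. $\square$

Adding a constant to the objective does not change the iterates. So if $f_\alpha$ is merely bounded below, the theorem holds with $f_\alpha-\inf f_\alpha$ in place of $f_\alpha$.

## 4. Examples.

The first example shows that the published bound does not control the index of the last imprecise iterate of an unstopped run. Many small steps, taken at precise points, can add up to a new violation.

**Example 4.1.** Let $p=2000$, $m=1$, $n=p+1$, $\alpha=0$, $\lambda=3$, $\tau=\delta=1$, $q=2$, and

$$A=(1,\dots,1,4),\qquad b=1+\frac1{2p},\qquad x^0=\Big(\frac1p,\dots,\frac1p,0\Big)^T.$$

Blocks have at most two indices, so the maximum $\tilde L$ of their norms is at most $17$, and $\tilde\tau=1$. Since $f(x^0)=3+1/(8p^2)$ and $\omega^2q\ge1$, the published bound satisfies

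$$N=f(x^0)/\gamma_0\le2\cdot18^2f(x^0)<1945.$$

We claim that each of the first $p$ iterations sets one nonzero entry to zero. Suppose that this has happened $k<p$ times. The residual is then

$$r=Ax^k-b=-\frac{k+1/2}{p}\in(-1,0),$$

and $g=(r,\dots,r,4r)^T$. All $|g_j|$ are below $4=\lambda+\tau$, so $\hat B_2=\emptyset$. Every nonzero entry lies in $\hat B_1$, because $|r+3|>1$. Hence $B=\{j\}$ for some $j$ with $x_j^k=1/p$, and the subproblem is

$$\min_t\ rt+t^2+3\,|1/p+t|.$$

Its solution is $t=-1/p$, since $|r-2/p|<3$. This proves the claim.

It follows that $x^p=0$ and $|g_n(x^p)|=4+2/p>\lambda+\tilde\tau$. Thus $x^p$ is imprecise although $p>N$.

The stopping test of [10, Algorithm 2] does not intervene when $\mathit{tol}\le10^{-2}$. Each of these steps has length $5\cdot10^{-4}$, whereas $\mathit{tol}\,(\|x^k\|+10^{-3})<2.4\cdot10^{-4}$.

The second example shows that Theorem 3.1 needs some lower bound on the objective.

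**Example 4.2.** Let $m=n=1$, $A=0$, $b=0$, $\lambda=\delta=1$, $\alpha=2$, $\tau=1/2$, $q=2$, and $x^0=1$. At any $x>0$ we have $g=-2$ and $B=\{1\}$, and the subproblem has the solution $d=1$. Hence $x^k=k+1$, and the steps do not tend to zero.

## 5. Conclusion.

For exactly solved subproblems and a nonnegative objective, the convergence of both PBC and PBCDCA follows from one comparison. At an imprecise point, the selected block contains a coordinate along which a move of length $\tau/(\tilde L+\delta)$ lowers the subproblem objective by at least $\tau^2/(2(\tilde L+\delta))$. Making such moves simultaneously gives the constants of [10], with the iteration bound reduced by the factor $(\tilde L+\delta)/\delta$. That bound counts all imprecise iterates, and it bounds the length of a run stopped at its first precise iterate.

## REFERENCES

[1] E. Esser, Y. Lou, and J. Xin, *A method for finding structured sparse solutions to nonnegative least squares problems with applications*, SIAM J. Imaging Sci., 6 (2013), pp. 2010–2046.

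[2] S. Gratton and Ph. L. Toint, *Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: A simple proof*, preprint, arXiv:2601.15970, 2026.

[3] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, *Efficient greedy coordinate descent for composite problems*, preprint, arXiv:1810.06999, 2018.

[4] S. S. Keerthi and E. G. Gilbert, *Convergence of a generalized SMO algorithm for SVM classifier design*, Mach. Learn., 46 (2002), pp. 351–360.

[5] B. Liu and R. Mazumder, *FAST: An optimization framework for fast additive segmentation in transparent ML*, preprint, arXiv:2402.12630, 2024.

[6] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, *Coordinate descent converges faster with the Gauss–Southwell rule than random selection*, in Proceedings of the 32nd International Conference on Machine Learning, 2015; arXiv:1506.00552.

[7] T. Pham Dinh and H. A. Le Thi, *Convex analysis approach to DC programming: Theory, algorithms and applications*, Acta Math. Vietnam., 22 (1997), pp. 289–355.

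[8] R. Tibshirani, *Regression shrinkage and selection via the lasso*, J. R. Stat. Soc. Ser. B Methodol., 58 (1996), pp. 267–288.

[9] P. Tseng and S. Yun, *A coordinate gradient descent method for nonsmooth separable minimization*, Math. Program., 117 (2009), pp. 387–423.

[10] G. Wang, X. Wei, B. Yu, and L. Xu, *An efficient proximal block coordinate homotopy method for large-scale sparse least squares problems*, SIAM J. Sci. Comput., 42 (2020), pp. A395–A423.

[11] P. Yin, Y. Lou, Q. He, and J. Xin, *Minimization of $l_{1-2}$ for compressed sensing*, SIAM J. Sci. Comput., 37 (2015), pp. A536–A563.
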